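# Partial Gaussian Graphical Model Estimation with Strong Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the strength $\tau$ of the covariate effects governs estimation in a sparse partial Gaussian graphical model. The original error bound for this model grows with $\tau$. We show that the optimal error can instead fall far below the root-$n$ level. When the covariate effects are separated from zero and satisfy a rank condition, the threshold for recovering an edge between responses shrinks by the factor $\tau$. The risk for the conditional precision matrix is then governed by the resolvent $(I+\tau^2L)^{-1}$ of the Laplacian of the unknown graph. For bounded degree, our estimators need logarithmically many samples, and they are told neither the graph nor the targets of the covariates. We also prove matching local minimax lower bounds.

## 1 Introduction

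Suppose that we observe independent copies of a centered Gaussian vector $Z=(Y;X)\in\mathbb R^p\times\mathbb R^q$, made of responses $Y$ and covariates $X$. The partial Gaussian graphical model (pGGM) of Yuan and Zhang (2012) takes the blocks $\Omega_{yy}$ and $\Omega_{yx}$ of the precision matrix to be sparse and leaves $\Omega_{xx}$ unstructured. The first block gives the graph of the responses, and the second records which covariates act directly on which responses.

The conditional model (cGGM) of Yin and Li (2011) instead takes the regression matrix $-\Omega_{yy}^{-1}\Omega_{yx}$ to be sparse. Yuan and Zhang argued for their model on the grounds of convexity and interpretation. There is also a statistical difference. In the pGGM, a covariate enters at a few responses and its effect spreads along the graph, so the *mean* of $Y$ carries information about $\Omega_{yy}$. One would expect stronger covariates to reveal the graph more clearly.

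The available theory does not show this. If the singular values of $\Omega_{yx}$ have order $\tau$, the error bound of Yuan and Zhang is proportional to $\tau^4/\sqrt n$, and it requires $n\gtrsim p$. The obstacle is that the standardized joint covariance has condition number of order $\tau^2$.

We find the correct dependence on $\tau$. Let $L$ be the Laplacian of the response graph with weights $(\Omega_{yy})_{ij}^2$, and let $s$ be the number of edges. Under a rank condition, and when the nonzero parameters are separated from zero, the local minimax risk for $\Omega_{yy}$ in squared Frobenius norm has order
$$
\frac{\operatorname{tr}(I+\tau^2L)^{-1}}{n}+\frac{s}{n\tau^2}\qquad\text{for every }\tau\ge1. \tag{1.1}
$$
Without covariates the risk is $(p+s)/n$, even if the graph is known. The main points are these:

- **Optimality at every signal strength:** Without any rank condition, one estimator attains the Cramér–Rao bound of an oracle that knows both supports, up to a constant and for all linear functionals at once.
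- **Geometry:** The gain depends on the large-scale shape of the graph. For large $p$ it is a factor $\tau$ on a cycle, $\tau^2/\log\tau$ on a planar lattice, and $\tau^2$ on an expander.
- **Weak edges:** The recovery threshold drops from $\sqrt{\log p/n}$ to $\tau^{-1}\sqrt{\log p/n}$.
- **Scalability:** For bounded degree and under the rank condition, the sample size is logarithmic and the running time is linear in $q$. Neither depends on $\tau$.

### 1.1 Related Work

The pGGM is also known as the sparse Gaussian conditional random field (Sohn and Kim, 2012; Wytock and Kolter, 2013). Frot et al. (2019) added latent variables. The guarantees we know for these models, and for the cGGM (Cai et al., 2013; Chen et al., 2016), are at best of root-$n$ order. That order is optimal without covariates (Wang et al., 2010; Ren et al., 2015). Shen and Solís-Lemus (2021) asked whether covariates can help to estimate $\Omega_{yy}$. Under several priors that do not impose sparsity, they found no gain or a bounded gain.

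The rank condition comes from simultaneous equations (Koopmans et al., 1950). There it is classical, in fixed dimension and with known zeros, that the coefficients of an identified equation become precise as the noise shrinks (Kadane, 1971). Here the zeros are unknown, $p$ may far exceed $n$, and the symmetry of $\Omega_{yy}$ couples the scales of the equations. This coupling produces the Laplacian, as in estimation from relative measurements (Barooah and Hespanha, 2007).

Several tools are borrowed. Misra et al. (2020) showed that exhaustive nodewise regression is insensitive to conditioning, and Kelner et al. (2020) gave fast methods for attractive and walk-summable models. Our search is a form of multipath matching pursuit (Kwon et al., 2014), analyzed here without a restricted isometry property. Local estimates were combined by Wiesel and Hero (2012) and Liu and Ihler (2012). Our bias correction follows Javanmard and Montanari (2014) and the instrumental variable version of Gold et al. (2020).

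### 1.2 Notation

- $\|\cdot\|$: the Euclidean or spectral norm. $\|\cdot\|_F$: the Frobenius norm.
- $|\cdot|_1$, $|\cdot|_\infty$: entrywise norms.
- $\bar S$: the complement of $S$. $M_S$: the matrix $M$ with entries outside $S$ set to zero.
- $2n$: the sample size. The sample is split into halves, and bold letters denote the $n$-row data matrices of the half in use, with subscripts selecting columns.
- $\langle a,b\rangle_n=a^\top b/n$, with norm $\|\cdot\|_n$.
- $\ell=\log(p+q+n)$ and $\lambda=\sqrt{\ell/n}$.
- $c,C$, and the constants in $\asymp$: positive numbers depending only on the parameter $\kappa$ below.

### 1.3 Outline

Section 2 computes the information in the model, and Section 3 states the upper and lower bounds. Section 4 defines the estimators. Section 5 compares formulations, Section 6 gives examples, and Section 7 concludes. The longer proofs are in Appendix A.

## 2 Information in the Partial Precision Matrix

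### 2.1 Partial Gaussian Graphical Model

Write $\Omega=\Omega_{yy}$, $\Theta=\Omega_{yx}$ and $\Gamma=-\Omega^{-1}\Theta$. Then $Y=\Gamma X+\varepsilon$, where $X\sim\mathcal N(0,\Sigma_{xx})$ and $\varepsilon\sim\mathcal N(0,\Omega^{-1})$ are independent. Throughout, $p\ge2$, the eigenvalues of $\Omega$ and $\Sigma_{xx}$ lie in $[1/\kappa,\kappa]$, and
$$\|\Theta\|\le\tau,\qquad \tau\ge1 .$$
The matrix $\Sigma_{xx}$ is unknown, and neither it nor its inverse need be sparse.

Let $E$ be the edge set of $\Omega$, let $s=|E|$, and let $N_i$ be the set of neighbors of response $i$. Let $S=\operatorname{supp}(\Theta)$, and let $S_i$ be the support of its $i$th row. We regard $V_i=N_i\cup S_i$ as a set of coordinates of $Z$.

Put $\sigma_i=1/\Omega_{ii}$, $A=\operatorname{diag}(\sigma)\Omega$ and $B=\operatorname{diag}(\sigma)\Theta$. Then
$$
AY+BX=\eta,\qquad A_{ij}\sigma_j=A_{ji}\sigma_i, \tag{2.1}
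$$
where $\eta=A\varepsilon$, and $\eta_i\sim\mathcal N(0,\sigma_i)$ is independent of $(Y_{-i},X)$.

Strong covariates enlarge the regressors in the first equation but not its noise, so they sharpen the estimate of $A$. They do not help to estimate a single $\sigma_i$ directly. The second equation, however, ties neighboring variances together and lets their estimates be pooled.

### 2.2 Information Carried by the Mean

Let $\mathcal T$ be the space of symmetric matrices supported on $E$ and the diagonal. For $\Delta\in\mathcal T$ and a linear functional $\varphi$, define
$$
\mathcal I(\Delta)=\|\Delta\|_F^2+\|(\Delta\Gamma)_{\bar S}\|_F^2,\qquad
v(\varphi)=\sup_{0\ne\Delta\in\mathcal T}\frac{\varphi(\Delta)^2}{\mathcal I(\Delta)} .
$$
Define the Laplacian $L$ and its resolvent $G$ by
$$
m^\top Lm=\sum_{i<j}\Omega_{ij}^2(m_i-m_j)^2,\qquad G=(I+\tau^2L)^{-1}.
$$
Constant vectors lie in the kernel of $L$, so $G_{ii}\ge1/p$.

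**Definition 1 (Rank Conditions).** Consider the inequality
$$
\|(u^\top\Gamma)_{\bar S_i}\|\ge\tau\|u\|/\kappa. \tag{2.2}
$$
The *local rank condition* requires (2.2) for every $i$ and every $u$ supported on $N_i$. The *global rank condition* requires it for every $i$ and every $u$ with $u_i=0$.

For example, suppose that each response has a covariate that acts on it alone, with an effect of order $\tau$. We need not know which covariate this is. Given $u$ with $u_i=0$, put $w=\Omega^{-1}u$. The left side of (2.2) is at least of order $\tau\|w_{-i}\|$, and $(\Omega w)_i=0$ gives $|w_i|\le\kappa^2\|w_{-i}\|$. So the global condition holds after enlarging $\kappa$.

**Proposition 1.** *(a) Suppose both supports are known, and treat the nonzero entries of $\Theta$ as nuisance parameters. The efficient Fisher information of one observation in direction $\Delta\in\mathcal T$ has order $\mathcal I(\Delta)$.*

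*(b) Write $\Delta=M\Omega+\Omega M+H$, where $M=\operatorname{diag}(m)$ and $H$ has zero diagonal. Under the local rank condition,*
$$
\mathcal I(\Delta)\asymp m^\top(I+\tau^2L)m+\tau^2\|H\|_F^2 .
$$

The proof is in Appendix A.1. The vector $m$ rescales the responses, and $H$ changes their partial correlations.

## 3 Theoretical Analysis

The estimators $\hat\Omega$ and $\tilde\Omega$ are defined in Section 4. Below, $d\ge1$, and $C_0$ is a sufficiently large constant depending only on $\kappa$.

**Assumption 1.** We have $|V_i|\le d$ for all $i$, and $n\ge C_0d^3\ell$. Every nonzero entry of $\Theta$ has magnitude at least $C_0\tau\sqrt d\,\lambda$.

**Assumption 2.** Every edge has $|\Omega_{ij}|\ge C_0\sqrt d\,\lambda$.

Section 5.3 shows that a separation condition on $\Theta$ cannot be avoided. Our first theorem needs no rank condition.

**Theorem 1.** *Under Assumptions 1 and 2, the following holds with probability at least $1-e^{-3\ell}$ over the first half of the sample. Both supports are recovered. Conditionally on the first half, $\hat\Omega$ is exactly unbiased, and for every linear functional $\varphi$,*
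$$
\operatorname{Var}\varphi(\hat\Omega)\le C\,v(\varphi)/n .
$$

Exact unbiasedness matters here, because $\sqrt{v(\varphi)/n}$ can be much smaller than the usual $1/n$ bias of an estimator.

**Corollary 1.** *Assume in addition the local rank condition, and clip the entries of $\hat\Omega$ to $[-\kappa,\kappa]$. Then*
$$
\mathbb E(\hat\Omega_{ii}-\Omega_{ii})^2\le \frac{CG_{ii}}n,\qquad
\mathbb E\|\hat\Omega-\Omega\|_F^2\le C\Big(\frac{\operatorname{tr}G}{n}+\frac{s}{n\tau^2}\Big).
$$

*Proof.* Express the unclipped error in the coordinates $(m,H)$. Proposition 1(b) gives $v(m_i)\le CG_{ii}$ and $v(H_{ij})\le C/\tau^2$. Apply Theorem 1, using $\Delta_{ii}=2\Omega_{ii}m_i$ and $\|\Delta\|_F^2\le C(\|m\|^2+\|H\|_F^2)$. Clipping does not increase any error. The exceptional event adds at most $4\kappa^2e^{-3\ell}\le C/(np^2)$ per entry, which is absorbed because $G_{ii}\ge1/p$. ∎

The next theorem drops Assumption 2, so the edges may be arbitrarily weak.

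**Theorem 2.** *Suppose that Assumption 1 and the global rank condition hold, and that each column of $\Theta$ has at most $d$ nonzero entries.*

*(a) With probability at least $1-e^{-3\ell}$, the estimated graph $\tilde E$ has no false edge and contains every edge with $|\Omega_{ij}|\ge C\lambda/\tau$. On the same event, every partial correlation between responses is estimated within $C\lambda/\tau$.*

*(b) We have*
$$
\mathbb E\|\tilde\Omega-\Omega\|_F^2\le C\Big(\frac{\operatorname{tr}G}{n}+\frac{s\ell}{n\tau^2}+\frac{pd^3\ell^2}{n^2}\Big). \tag{3.1}
$$

The lower bounds hold around every individual model. Fix $(\Omega,\Theta,\Sigma_{xx})$. Let $\mathcal B$ consist of the models
$$
(\Omega',\Theta')=\big(D(\Omega+H)D,\;D^2\Theta\big),\qquad D=\operatorname{diag}(e^{m_1},\dots,e^{m_p}), \tag{3.2}
$$
where $|m|_\infty\le n^{-1/2}$ and $|H|_\infty\le\lambda/\tau$, and $H$ is symmetric with zero diagonal and at most $d$ nonzero entries per row. Let $\mathcal B_0$ be the subset where $H$ is supported on $E$.

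**Theorem 3.** *Under Assumption 1, the following hold.*

*(a) For each $\varphi$ there is a second model, with no new nonzero entries, such that every estimator of $\varphi$ errs by at least $c\sqrt{v(\varphi)/n}$ with probability at least $1/4$ under one of the two models.*

*(b) Every estimator $\bar\Omega$ satisfies*
$$
\sup_{\mathcal B_0}\mathbb E(\bar\Omega_{ii}-\Omega'_{ii})^2\ge\frac{cG_{ii}}n,\qquad
\sup_{\mathcal B_0}\mathbb E\|\bar\Omega-\Omega'\|_F^2\ge c\Big(\frac{\operatorname{tr}G}{n}+\frac{s}{n\tau^2}\Big).
$$

*(c) If $p\ge2000d$, every estimator satisfies*
$$
\sup_{\mathcal B}\mathbb E\|\bar\Omega-\Omega'\|_F^2\ge c\Big(\frac{\operatorname{tr}G}{n}+\frac{pd\log(p/d)}{n\tau^2}\Big).
$$
*Moreover, no procedure can locate one added edge of size $c\tau^{-1}\sqrt{\log p/n}$ with worst-case error probability below $1/2$.*

Appendix A.5 checks that the corresponding upper bounds apply to these alternatives, with $v$ and $G$ changed by bounded factors. Thus Theorem 1 and Corollary 1 are sharp for every $\tau$, which proves (1.1).

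When $\ell\asymp\log(p/d)$, Theorem 2(a) is also sharp for every $\tau$. In that case (3.1) is sharp over $\mathcal B$ whenever its last term does not dominate, for instance when $\tau^2\le n/(d^2\ell)$. Some term of this kind is unavoidable.

**Proposition 2.** *Let $p=q$ be even, $d=\kappa=4$, and $n\ge C_0d^3\ell$. For all sufficiently large $\tau$, there is a family of models satisfying the hypotheses of Theorem 2 on which $\operatorname{tr}G+s\ell/\tau^2\le2$, but whose minimax squared Frobenius risk is at least $cp/n^2$.*

Undetectable edges can therefore stop the entrywise error at about $1/n$, however strong the covariates are.

## 4 Numerical Algorithm

The inputs are $\kappa$, $d$ and $\tau$. Only the order of $\tau$ matters. Under the global rank condition, or the local one with $E\neq\emptyset$, we have $\max_i\operatorname{Var}(Y_i)\asymp\tau^2$, so it can be estimated from held-out data. The tuning constants $K,C_1,C_2,C_3$ depend only on $\kappa$ and are chosen in this order, before $C_0$. Put $W=(Y/\tau;X)$.

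**Step 1: selection (first half).** For each $i$, build a family $\mathcal F_i$ of sets of regressors, none containing $i$.

- Without a rank condition, take all sets of size at most $d$.
- Under either rank condition, grow a tree from $\emptyset$. At a set $J$ with $|J|<d$, regress $\mathbf Y_i$ on $\mathbf W_J$. The children are the sets $J\cup\{j\}$ for the $Kd$ indices $j\notin J\cup\{i\}$ whose columns have the largest absolute inner product with the residual. If fewer indices remain, use them all.

The least squares fit with the smallest residual over $\mathcal F_i$ gives a row $(\hat A_{i\cdot},\hat B_{i\cdot})$ of (2.1), with $\hat A_{ii}=1$. Select covariate $j$ for response $i$ if $|\hat B_{ij}|>C_1\tau\sqrt d\lambda$. Select edge $ij$ if both $|\hat A_{ij}|$ and $|\hat A_{ji}|$ exceed $C_1\sqrt d\lambda$.

**Step 2: the estimator $\hat\Omega$ (second half).** Let $T_i$ consist of $i$ and its selected neighbors and covariates. Compute
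$$
\tilde r_i=(n-|T_i|-1)(\mathbf Z_{T_i}^\top\mathbf Z_{T_i})^{-1}e_i .
$$
Let $\hat\Sigma_i$ be the sample covariance of $Z_{T_i}$ on the *first* half. Obtain $(\hat\Omega,\hat\Theta)$ by minimizing
$$
\sum_i(r_i-\tilde r_i)^\top\hat\Sigma_i(r_i-\tilde r_i) \tag{4.1}
$$
over $p\times(p+q)$ matrices whose $i$th row $r_i$ is supported on $T_i$ and whose response block is symmetric.

**Step 2′: the estimator $\tilde\Omega$.** This replaces Step 2 when edges may be weak.

(i) *Refit on the first half.* Choose the best fit again, now among the sets in $\mathcal F_i$ that contain only covariates selected for $i$. Call the resulting matrices $\hat A,\hat B$. Let $\hat E=\{ij:i\ne j,\ \hat A_{ij}\hat A_{ji}\ne0\}$. Let $\check A$ be $\hat A$ with its off-diagonal entries outside $\hat E$ set to zero, and put $\hat\Gamma=-\check A^{-1}\hat B$.

(ii) *Correct the bias on the second half.* Put $\hat W=(\hat\Gamma X/\tau;X)$. Let $Q_i$ consist of all responses other than $i$ and the covariates selected for $i$. For the responses $j\neq i$, find vectors $z_{ij}\in\mathbb R^n$ of least total squared norm such that
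$$
\begin{aligned}
&|\langle z_{ij},\hat{\mathbf W}_k\rangle_n-1\{j=k\}|\le C_2\lambda\quad(k\in Q_i),\qquad \|z_{ij}\|_n\le C_2,\\
&\Big\|\sum_{j:\,ij\in\hat E}a_jz_{ij}\Big\|_n\le C_2\|a\|\quad\text{for all }a .
\end{aligned} \tag{4.2}
$$
Set them to zero if this convex program is infeasible. With $\hat{\boldsymbol\eta}_i=\mathbf Y\hat A_{i\cdot}^\top+\mathbf X\hat B_{i\cdot}^\top$, put
$$
\tilde A_{ij}=\hat A_{ij}-\tau^{-1}\langle z_{ij},\hat{\boldsymbol\eta}_i\rangle_n,\qquad \hat\sigma_i=\|\hat{\boldsymbol\eta}_i\|_n^2 .
$$

(iii) *Pool the variances.* Let
$$
\tilde\sigma=\arg\min_{x}\ \|x-\hat\sigma\|^2+\tau^2\sum_{ij\in\hat E}(\tilde A_{ij}x_j-\tilde A_{ji}x_i)^2. \tag{4.3}
$$
Clip $\tilde\sigma_i$ to $[1/\kappa,\kappa]$ and set $\tilde\Omega_{ii}=1/\tilde\sigma_i$. Let $\tilde E$ contain the pairs with $\min(|\tilde A_{ij}|,|\tilde A_{ji}|)>C_3\lambda/\tau$.

For $i<j$ with $ij\in\tilde E$, set $\tilde\Omega_{ij}=\tilde\Omega_{ji}=\tilde\Omega_{ii}\tilde A_{ij}$, clipped to $[-\kappa,\kappa]$. Estimate the partial correlation by $-\operatorname{sign}(\tilde A_{ij})|\tilde A_{ij}\tilde A_{ji}|^{1/2}$. Outside $\tilde E$, both estimates are zero. If a required inverse does not exist, return the identity.

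The tree version of Step 1 costs $(Cd)^d\,np(p+q)$ arithmetic operations. The later steps solve least squares problems and convex programs of size polynomial in $n$, $p$ and $d$.

## 5 Comparison with Other Formulations

### 5.1 Sparse Regression Matrix

In the cGGM, $\Gamma$ and $\Omega$ vary independently. Holding $\Gamma$ fixed reduces the experiment to observing $\varepsilon\sim\mathcal N(0,\Omega^{-1})$. Every minimax lower bound for an ordinary graphical model therefore persists at every signal strength. The gain in (1.1) comes from placing the sparsity on $\Omega_{yx}$.

### 5.2 The Penalized Partial Likelihood

The objective of Yuan and Zhang is $-\log\det\Omega$ plus a nonnegative fit term and penalties that include $\rho_n|\Theta|_1$. The fit term and the penalties are homogeneous of degree one in $(\Omega,\Theta)$. Differentiating along the ray through a minimizer shows that they sum to $p$ there. Hence the minimizer satisfies $|\Theta|_1\le p/\rho_n$.

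If each response has an effect of order $\tau$, the true value of $|\Theta|_1$ is at least of order $p\tau$. The estimator thus collapses when $\rho_n\tau\to\infty$. This is a multivariate form of the bias noted by Sun and Zhang (2010).

### 5.3 Weak Covariate Effects

Let $p=2$ and $R=\begin{pmatrix}1&\epsilon\\ \epsilon&1\end{pmatrix}$. The models
$$
\big(I,\ \tfrac\tau2[I,R^{-1}]\big)\qquad\text{and}\qquad\big(R,\ \tfrac\tau2[R,I]\big)
$$
have the same $\Gamma$, and both satisfy the global rank condition with an absolute constant. Their divergence is $O(n\epsilon^2)$. So an edge of size $\epsilon=c/\sqrt n$ is undetectable at any $\tau$ once $\Theta$ may have entries of order $\tau/\sqrt n$. The separation in Assumption 1 is necessary up to the factor $\sqrt{d\ell}$.

## 6 Examples

### 6.1 Lattices and Expanders

Take bounded degree and edge weights of constant order, and assume the local rank condition. Then $s/\tau^2\lesssim\operatorname{tr}G$. On a $k$-dimensional torus, the Laplacian eigenvalues have order $\|j\|^2p^{-2/k}$ for $j\in\mathbb Z^k$ with $|j|_\infty\le p^{1/k}/2$. Summing the eigenvalues of $G$ gives the following rates.

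| Response graph | Local minimax risk, divided by $p/n$ |
|---|---|
| Components of bounded size | $1$ |
| Cycle | $\tau^{-1}+p^{-1}$ |
| Two-dimensional torus | $\tau^{-2}\log(1+\tau)+p^{-1}$ |
| Torus of fixed dimension $k\ge3$, or expander | $\tau^{-2}+p^{-1}$ |

### 6.2 A Few Covariates

Theorem 1 also applies when most responses have no covariate.

**Corollary 2.** *Let each covariate act on one response, its target, with effect $\tau$, and let the targets be distinct. Suppose the graph is connected and, for each $i$, has $|N_i|$ vertex-disjoint paths from $N_i$ to targets other than $i$. For almost every $\Omega$ with this graph that satisfies Assumptions 1 and 2, the clipped estimator with exhaustive selection obeys*
$$\limsup_{\tau\to\infty}\mathbb E\|\hat\Omega-\Omega\|_F^2\le C/n .$$

*Proof.* Sum Theorem 1 over an orthonormal basis of $\mathcal T$. As $\tau\to\infty$, the sum of the $v(\varphi)$ tends to the dimension of $\{\Delta\in\mathcal T:(\Delta\Gamma)_{\bar S}=0\}$.

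The generic rank of a submatrix of $\Omega^{-1}$ is the least size of a vertex set separating its row indices from its column indices (Sullivant et al., 2010). By Menger's theorem, $\Gamma_{N_i,\bar S_i}$ therefore has full row rank. Equation (A.2) below then forces $H=0$ and $m$ constant, so the dimension is one. The exceptional event is handled as in Corollary 1. ∎

In a $k$-regular, $k$-connected graph, any $k+1$ targets will do. Five covariates thus reduce the risk on a two-dimensional torus from $p/n$ to $1/n$, although the required $\tau$ may be very large.

## 7 Conclusion

In a sparse partial Gaussian graphical model, covariates supply information about the response graph. We have found how much, and shown that it can be extracted from logarithmically many samples without knowing either support. Two questions remain open. We do not know whether the search can be made polynomial in $d$. We also do not know the exact dependence on $d$ and $\ell$ in the last term of (3.1), or whether that term is necessary around every model.

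## A Technical Proofs

### A.1 Proof of Proposition 1

**Lemma 1.** *(a) $\operatorname{Var}(a^\top Y+b^\top X)\asymp\|a\|^2+\|b+\Gamma^\top a\|^2$. In particular, $\|\operatorname{Cov}(W)\|\le C$.*

*(b) If $b$ is supported on $S_i$ and $u=a$ satisfies (2.2), then $\|b+\Gamma^\top a\|\asymp\tau\|a\|+\|b\|$.*

*(c) The Fisher information of one observation in direction $(\Delta,\Psi)$ has order*
$$
\|\Delta\|_F^2+\|\Psi+\Delta\Gamma\|_F^2. \tag{A.1}
$$
*If $\|\Delta\|\le1/(2\kappa)$, the Kullback–Leibler divergence of $(\Omega+\Delta,\Theta+\Psi)$ from $(\Omega,\Theta)$ is at most $C$ times (A.1) per observation.*

*Proof.* For (a), write the variable as $a^\top\varepsilon+(b+\Gamma^\top a)^\top X$ and note that $\|\Gamma\|\le\kappa\tau$.

For (b), restricting to $\bar S_i$ gives $\|b+\Gamma^\top a\|\ge\tau\|a\|/\kappa$. The triangle inequality then bounds $\|b\|$, and it also gives the reverse comparison.

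For (c), the perturbation changes the regression matrix by exactly $-(\Omega+\Delta)^{-1}(\Psi+\Delta\Gamma)$, and the noise precision by $\Delta$. Apply the Gaussian formulas for information and divergence, with the eigenvalue bounds. ∎

Minimizing (A.1) over $\Psi$ supported on $S$ proves part (a) of the proposition.

For part (b), take $m_i=\Delta_{ii}/(2\Omega_{ii})$. Then $\|\Delta\|_F^2\asymp\|m\|^2+\|H\|_F^2$. The matrix
$$\Delta^\circ=\Delta-2M\Omega=H+(\Omega M-M\Omega)$$
has its $i$th row supported on $N_i$. The product $M\Omega\Gamma=-M\Theta$ vanishes on $\bar S$. Also, $H$ is symmetric and $\Omega M-M\Omega$ is antisymmetric, so they are orthogonal. Hence
$$
(\Delta\Gamma)_{\bar S}=(\Delta^\circ\Gamma)_{\bar S},\qquad \|\Delta^\circ\|_F^2=\|H\|_F^2+2m^\top Lm. \tag{A.2}
$$
Applying (2.2) row by row gives $\|(\Delta^\circ\Gamma)_{\bar S}\|_F\asymp\tau\|\Delta^\circ\|_F$, which completes the proof. ∎

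### A.2 Analysis of Step 1

Let $P_J$ be the projection onto the columns of $\mathbf W_J$, and let $K\ge2$. On either half, the following hold with probability at least $1-e^{-5\ell}$:

- **(E1)** $\frac12\operatorname{Var}(h^\top W)\le\|\mathbf Wh\|_n^2\le\frac32\operatorname{Var}(h^\top W)$ for all $h$ with at most $Kd$ nonzero entries.
- **(E2)** $|\langle\mathbf W_j,\boldsymbol\eta_i\rangle_n|\le C\lambda$ for all $j\ne i$, and $|\|\boldsymbol\eta_i\|_n^2-\sigma_i|\le C\lambda$ for all $i$.
- **(E3)** $\|P_J\boldsymbol\eta_i\|_n\le C\sqrt d\lambda$ whenever $i\notin J$ and $|J|\le2d$.

For (E1), whiten each set of columns and use the singular value bounds for a standard Gaussian matrix. For (E2) and (E3), use the independence of $\eta_i$ and $W_{-i}$, with Gaussian and $\chi^2$ tails. Then take union bounds. The constants in (E2) and (E3) do not depend on $K$.

Write $\mathbf Y_i=\mathbf W\beta+\boldsymbol\eta_i$, where $\beta$ is supported on $V_i$. Put $f_J=(I-P_J)\mathbf W\beta$. Call $J$ *good* if $J\subseteq V_i$ and $\|f_J\|_n\le\sqrt{Kd}\,\lambda$.

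**Lemma 2.** *On (E1)–(E3), the family $\mathcal F_i$ contains a good set. The best fit over any subfamily containing a good set has errors $a=(\hat A_{i\cdot}-A_{i\cdot})^\top$ and $b=(\hat B_{i\cdot}-B_{i\cdot})^\top$ with*
$$
\|a\|+\|b+\Gamma^\top a\|\le C\sqrt d\lambda. \tag{A.3}
$$

*Proof.* The exhaustive family contains the good set $V_i$. For the tree, suppose that a node $J\subseteq V_i$ is not good. Put $t=\|f_J\|_n$. The residual at $J$ is $f_J-P_J\boldsymbol\eta_i+\boldsymbol\eta_i$. Let $g_j$ be its inner product $\langle\cdot,\cdot\rangle_n$ with $\mathbf W_j$.

We have $f_J=\mathbf Wh$ with $h$ supported on $V_i$. Lemma 1(a,b) and (E1) give $\|h\|\le Ct$. Since $t^2=h^\top\mathbf W^\top f_J/n$, it follows that $\|\mathbf W_{V_i}^\top f_J/n\|\ge ct$. By (E1)–(E3), for large $K$,
$$
\|g_{V_i}\|\ge ct-C\sqrt d\lambda\ge ct/2,\qquad \|g_{J'}\|\le C(t+\sqrt{Kd}\lambda)\le2Ct
$$
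for every $J'$ with $i\notin J'$ and $|J'|\le Kd$. These constants do not depend on $K$.

So some $j\in V_i$ has $|g_j|\ge ct/(2\sqrt d)$, and $j\notin J$ because $g_J=0$. If $j$ were not chosen, the $Kd$ chosen indices would have $\|g_{J'}\|\ge\sqrt Kct/2$, which is impossible for large $K$. Hence $J$ has a child inside $V_i$. Repeating this reaches a good set, at the latest at $V_i$.

Now let $\hat\beta$ be the best fit, let $J$ be good, and put $f=\mathbf W(\beta-\hat\beta)$. Optimality gives $\|f+\boldsymbol\eta_i\|_n\le\|f_J+\boldsymbol\eta_i\|_n$. Expanding and using (E3),
$$
\|f\|_n^2\le\|f_J\|_n^2+C\sqrt d\lambda\,(\|f\|_n+\|f_J\|_n).
$$
Thus $\|f\|_n\le C\sqrt d\lambda$, and (A.3) follows from (E1) and Lemma 1(a). ∎

By (A.3), $\|a\|\le C\sqrt d\lambda$ and $\|b\|\le C\tau\sqrt d\lambda$. Step 1 therefore recovers $S$ under Assumption 1, and it also recovers $E$ under Assumption 2.

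### A.3 Proof of Theorem 1

We use a Gaussian form of the variance-drop inequality.

**Lemma 3.** *Let $f_i$ be a centered, square-integrable function of the noise columns $\boldsymbol\varepsilon_j$, $j\in N_i\cup\{i\}$. Then $\operatorname{Var}(\sum_if_i)\le\kappa^2(d+1)\sum_i\operatorname{Var}f_i$.*

*Proof.* Write $\varepsilon=\Omega^{-1/2}g$ with $g$ standard normal. Let $\Pi_i$ project onto the span of the vectors $\Omega^{-1/2}e_j$, $j\in N_i\cup\{i\}$. Their Gram matrix has eigenvalues at least $1/\kappa$, and each $j$ occurs for at most $d+1$ values of $i$. So
$$\sum_i\Pi_i\preceq\kappa(d+1)\Omega^{-1}\preceq\kappa^2(d+1)I .$$
For $n$ observations, replace $\Pi_i$ by $I_n\otimes\Pi_i$.

Let $\mathbb E_i$ be conditional expectation given the arguments of $f_i$. On the $k$th Wiener chaos, $k\ge1$, it acts as $\Pi_i^{\otimes k}\preceq\Pi_i\otimes I$. Hence $\sum_i\mathbb E(\mathbb E_if)^2\le\kappa^2(d+1)\mathbb Ef^2$ for every centered $f$. Take $f=\sum_if_i$ and apply Cauchy–Schwarz to $\mathbb Ef^2=\sum_i\mathbb E[f_i\,\mathbb E_if]$. ∎

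Condition on a first half satisfying (E1)–(E3). Then $T_i=V_i\cup\{i\}$. With $\Sigma_i=\operatorname{Cov}(Z_{T_i})$, (E1) gives $\frac12\Sigma_i\preceq\hat\Sigma_i\preceq\frac32\Sigma_i$.

Let $r_i$ be the true $i$th row of $(\Omega,\Theta)$ on $T_i$, and put $\xi_i=r_i^\top Z_{T_i}=(\Omega\varepsilon)_i$. Then $\Sigma_ir_i=\mathbb E[Z_{T_i}\xi_i]=e_i$.

*Unbiasedness.* Let $\hat\beta$ and $\mathrm{RSS}$ come from regressing $\mathbf Y_i$ on $\mathbf Z_{V_i}$. Then $\tilde r_i=(n-|T_i|-1)(1;-\hat\beta)/\mathrm{RSS}$. Given $(\mathbf Y_{-i},\mathbf X)$, the vector $\hat\beta$ is unbiased and independent of $\mathrm{RSS}\sim\sigma_i\chi^2_{n-|T_i|+1}$. Therefore $\mathbb E[\tilde r_i\mid\mathbf X]=r_i$.

*Joint covariance.* Fix vectors $a_i\in\mathbb R^{T_i}$. Put
$$u_i=\Sigma_i^{-1}a_i,\qquad \alpha_i=a_i^\top\Sigma_i^{-1}a_i,\qquad \mu_i=a_i^\top r_i,$$
so that $\mu_i^2\le\Omega_{ii}\alpha_i$. With $k=n-|T_i|$, the inverse Wishart covariance formula (von Rosen, 1988) gives
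$$
\operatorname{Var}(a_i^\top\tilde r_i)=\frac{(k+1)\mu_i^2+(k-1)\Omega_{ii}\alpha_i}{k(k-3)} .
$$
Let $\Lambda_i=\mu_i-\langle\boldsymbol\xi_i,\mathbf Z_{T_i}u_i\rangle_n$. It is centered given $\mathbf X$, and its variance is $(\mu_i^2+\Omega_{ii}\alpha_i)/n$.

The variable $\Lambda_i$ is the score of the sample $\mathbf Z_{T_i}$ when $\Sigma_i^{-1}$ moves in direction $(r_iu_i^\top+u_ir_i^\top)/n$. The identity $\mathbb E\tilde r_i=\Sigma_i^{-1}e_i$ holds for every $\Sigma_i$. Differentiating it in this direction gives $\operatorname{Cov}(a_i^\top\tilde r_i,\Lambda_i)=\operatorname{Var}\Lambda_i$. So the remainder $f_i=a_i^\top\tilde r_i-\mu_i-\Lambda_i$ has
$$
\operatorname{Var}f_i=\operatorname{Var}(a_i^\top\tilde r_i)-\operatorname{Var}\Lambda_i\le Cd\alpha_i/n^2 .
$$
Lemma 3, applied conditionally on $\mathbf X$, gives $\operatorname{Var}(\sum_if_i)\le Cd^2n^{-2}\sum_i\alpha_i$.

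For centered jointly Gaussian vectors, $\operatorname{Var}(\xi^\top\zeta)\le2\|\operatorname{Cov}\xi\|\,\mathbb E\|\zeta\|^2$. Taking $\zeta_i=u_i^\top Z_{T_i}$ gives $\operatorname{Var}(\sum_i\Lambda_i)\le2\kappa\sum_i\alpha_i/n$. Since $d^2\le n$, the stacked vector $\tilde r$ satisfies
$$
\operatorname{Cov}(\tilde r)\preceq \frac Cn\,\mathsf S^{-1},\qquad \mathsf S=\operatorname{blockdiag}(\hat\Sigma_1,\dots,\hat\Sigma_p).
$$

*Projection.* The minimizer of (4.1) is $\Pi\tilde r$, where $\Pi$ is the $\mathsf S$-orthogonal projection onto the constraint space $\mathcal V$. This projection is fixed by the first half, and $r\in\mathcal V$. Hence the estimator is unbiased. For any $a$,
$$
\operatorname{Var}(a^\top\Pi\tilde r)\le\frac Cn\sup_{x\neq0}\frac{(a^\top\Pi x)^2}{x^\top\mathsf Sx}=\frac Cn\sup_{0\ne x\in\mathcal V}\frac{(a^\top x)^2}{x^\top\mathsf Sx}.
$$
For $x=(\Delta,\Psi)\in\mathcal V$, Lemma 1(a) gives $x^\top\mathsf Sx\ge\frac12\mathbb E\|\Delta Y+\Psi X\|^2\ge c\,\mathcal I(\Delta)$. Choosing $a^\top x=\varphi(\Delta)$ proves the theorem. ∎

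### A.4 Proof of Theorem 2

We use the following consequence of Cauchy–Schwarz. A matrix with row norms at most $t$ and at most $k$ nonzero entries per column has spectral norm at most $t\sqrt k$.

*The first half.* Condition on (E1)–(E3). The support $S$ is recovered, so the subfamily used in (i) contains a good set. Put $a_i=(\hat A_{i\cdot}-A_{i\cdot})^\top$ and $h_i=(\tau a_i;(\hat B_{i\cdot}-B_{i\cdot})^\top)$. The vector $h_i$ is supported on at most $2d$ coordinates of $Q_i$. By (A.3), the global rank condition and Lemma 1(b),
$$
\|h_i\|\le C\sqrt d\lambda. \tag{A.4}
$$

Let $\delta_{ij}=|\hat A_{ij}-A_{ij}|$ for $ij\in E\cup\hat E$, and let it be zero otherwise. Then $\|\delta\|\le Cd\lambda/\tau$. If $ij\in E\setminus\hat E$, one of $\hat A_{ij}$ and $\hat A_{ji}$ is zero, so $|\Omega_{ij}|\le C(\delta_{ij}+\delta_{ji})$. It follows that
$$
\|\check A-A\|\le Cd\lambda/\tau,\qquad \max_i\ \tau^2\!\!\sum_{j:\,ij\in E\setminus\hat E}\!\!\Omega_{ij}^2\le Cd^2\lambda^2\le C. \tag{A.5}
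$$
The column sparsity of $\Theta$ gives $\|\hat B-B\|\le Cd\lambda$. Since $\hat\Gamma-\Gamma=-\check A^{-1}\{\hat B-B+(\check A-A)\Gamma\}$, we obtain $\|\hat\Gamma-\Gamma\|\le Cd\lambda$.

*Feasibility.* By Lemma 1(b) and the last bound, $\operatorname{Cov}(\hat W_{Q_i})$ has eigenvalues in $[c,C]$. Consider the vectors $\hat{\mathbf W}_{Q_i}\operatorname{Cov}(\hat W_{Q_i})^{-1}e_j$. They satisfy (4.2) with probability at least $1-e^{-5\ell}$, by Bernstein's inequality and the Gaussian singular value bounds.

The vectors $z_{ij}$ actually chosen depend only on the first half and on $\mathbf X$. They are therefore independent of the noise $\boldsymbol\varepsilon$ in the second half.

*Expansion.* Since $\hat{\boldsymbol\eta}_i=\boldsymbol\eta_i+\mathbf Wh_i$, we have $\tau(\tilde A_{ij}-A_{ij})=\zeta_{ij}+\rho_{ij}$, where $\zeta_{ij}=-\langle z_{ij},\boldsymbol\eta_i\rangle_n$ and
$$
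\rho_{ij}=\big\{(h_i)_j-\langle z_{ij},\hat{\mathbf W}h_i\rangle_n\big\}-\langle z_{ij},\mathbf X(\Gamma-\hat\Gamma)^\top a_i\rangle_n-\langle z_{ij},\boldsymbol\varepsilon a_i\rangle_n .
$$
The first term is at most $C_2\lambda|h_i|_1\le Cd\lambda^2$ in magnitude. By Gaussian tails, with probability at least $1-e^{-5\ell}$ and for all $i,j$,
$$
\|\mathbf X(\Gamma-\hat\Gamma)^\top a_i\|_n\le Cd^{3/2}\lambda^2,\qquad|\langle z_{ij},\boldsymbol\varepsilon a_i\rangle_n|\le C\sqrt d\lambda^2,\qquad|\zeta_{ij}|\le C\lambda .
$$
Using (4.2) and $d^3\lambda^2\le1$, we conclude that
$$
\max_{i\ne j}|\tilde A_{ij}-A_{ij}|\le C\lambda/\tau,\qquad \max_i\sum_{j:\,ij\in\hat E}\rho_{ij}^2\le Cd^3\lambda^4. \tag{A.6}
$$
Similarly, (A.4) and the events (E1), (E2) for the second half give
$$\hat\sigma_i-\sigma_i=\zeta_i+O(d\lambda^2),\qquad \zeta_i=\|\boldsymbol\eta_i\|_n^2-\sigma_i=O(\lambda).$$
Let $\mathcal E$ be the intersection of all these events. Its probability is at least $1-e^{-3\ell}$.

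*Part (a).* Choose $C_3$ at least twice the first constant in (A.6). The claims about $\tilde E$ follow. On $\tilde E$, the four numbers $A_{ij},A_{ji},\tilde A_{ij},\tilde A_{ji}$ have the same sign and comparable magnitudes. The geometric mean is Lipschitz in that region, which gives the bound for partial correlations. Outside $\tilde E$, the true partial correlation is itself $O(\lambda/\tau)$.

*Part (b).* Define a matrix $F$, with one row for each edge of $\hat E$, by $(Fx)_{ij}=\tau(A_{ij}x_j-A_{ji}x_i)$. Define $\tilde F$ in the same way from $\tilde A$. By (2.1), $F\sigma=0$. By (A.6), $\|\tilde F-F\|\le C\sqrt d\lambda$.

Put $\Phi=(I;F)$ and $\tilde\Phi=(I;\tilde F)$. Their pseudoinverses have norm at most one. Before clipping, the solution of (4.3) satisfies
$$
\tilde\sigma-\sigma=\tilde\Phi^+\nu,\qquad \nu=\big(\hat\sigma-\sigma;\ -(\tilde F-F)\sigma\big).
$$
The identity
$$
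\tilde\Phi^+-\Phi^+=(\tilde\Phi^\top\tilde\Phi)^{-1}(\tilde\Phi-\Phi)^\top(I-\Phi\Phi^+)-\tilde\Phi^+(\tilde\Phi-\Phi)\Phi^+
$$
shows that $\|\tilde\Phi^+-\Phi^+\|\le C\sqrt d\lambda$.

Let $\nu_0$ be the vector with entries $\zeta_i$ and $\sigma_i\zeta_{ji}-\sigma_j\zeta_{ij}$. On $\mathcal E$ we have $\|\nu\|^2\le Cpd\lambda^2$ and $\|\nu-\nu_0\|^2\le Cpd^3\lambda^4$. Therefore
$$
\|\tilde\sigma-\sigma\|^2\le C\|\Phi^+\nu_0\|^2+Cpd^3\lambda^4. \tag{A.7}
$$

Given the first half and $\mathbf X$, the vector $\nu_0$ is centered with covariance at most $CI/n$. Indeed, $(\zeta_i)$ has covariance $2/n$ times the entrywise square of $\operatorname{Cov}(\eta)$, whose norm is bounded. For weights $w_{ij}$ on the ordered pairs of $\hat E$, (4.2) gives
$$
\operatorname{Var}\Big(\sum_{i,j} w_{ij}\zeta_{ij}\Big)\le\frac{\|\operatorname{Cov}\eta\|}n\sum_i\Big\|\sum_jw_{ij}z_{ij}\Big\|_n^2\le\frac Cn\sum_{i,j} w_{ij}^2 .
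$$
Hence $\mathbb E\|\Phi^+\nu_0\|^2\le Cn^{-1}\operatorname{tr}(I+F^\top F)^{-1}$.

Finally, substitute $x_i=\sigma_im_i$. Then $(Fx)_{ij}=\tau\sigma_i\sigma_j\Omega_{ij}(m_j-m_i)$. By (A.5), the edges missing from $\hat E$ contribute at most $C\|m\|^2$ to $\tau^2m^\top Lm$. So
$$\|x\|^2+\|Fx\|^2\asymp m^\top(I+\tau^2L)m,$$
and $\operatorname{tr}(I+F^\top F)^{-1}\le C\operatorname{tr}G$.

The rows of $A$ have bounded norm. So on $\mathcal E$, (A.6) and part (a) give
$$\|\tilde\Omega-\Omega\|_F^2\le C\|\tilde\sigma-\sigma\|^2+Cs\lambda^2/\tau^2 .$$
Combine this with (A.7). The complement of $\mathcal E$ contributes at most $Cp^2e^{-3\ell}\le C\operatorname{tr}G/n$. ∎

### A.5 Proof of Theorem 3

*Part (a).* Choose $\Delta$ attaining $v(\varphi)$, scaled so that $\mathcal I(\Delta)=c/n$, and set $\Psi=-(\Delta\Gamma)_S$. By Lemma 1(c), the divergence of the full sample is a small constant. The values of $\varphi$ in the two models differ by $\sqrt{c\,v(\varphi)/n}$. Le Cam's two-point bound gives the claim.

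*Part (b).* On $\mathcal B$, the Laplacian with weights $\tau^2H_{ij}^2$ has norm at most $2d\lambda^2\le2$. The Laplacian $L'$ of $\Omega'$ therefore satisfies
$$
I+\tau^2L'\asymp I+\tau^2L \tag{A.8}
$$
as quadratic forms. Differentiate (3.2) in direction $(\dot m,\dot H)$, and put $\dot M=\operatorname{diag}(\dot m)$. The resulting direction $(\Delta,\Psi)$ satisfies
$$
\Delta=\dot M\Omega'+\Omega'\dot M+D\dot HD,\qquad \Psi+\Delta\Gamma'=(\Omega'\dot M-\dot M\Omega'+D\dot HD)\Gamma' .
$$
By Lemma 1(c) and (A.8), the Fisher information of the full sample for $(m,H)$ is at most $Cn\operatorname{blockdiag}(G^{-1},\tau^2I_s)$ throughout $\mathcal B_0$.

Put independent squared-cosine priors on $|m_i|\le n^{-1/2}$ and on $|H_{ij}|\le(\tau\sqrt n)^{-1}$, $ij\in E$. Their information matrix is $\pi^2n\operatorname{blockdiag}(I_p,\tau^2I_s)$. The van Trees inequality (Gill and Levit, 1995) states that the Bayes mean squared error matrix dominates the inverse of the sum of the prior information and the averaged Fisher information. That matrix is thus at least
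$$(c/n)\operatorname{blockdiag}(G,\tau^{-2}I_s).$$
Now $m_i=\frac12\log(\Omega'_{ii}/\Omega_{ii})$ and $H=D^{-1}\Omega'D^{-1}-\Omega$. On $\mathcal B_0$, $m_i$ is Lipschitz in $\Omega'_{ii}$, and $(m,H)$ is Lipschitz in $\Omega'$ for the Frobenius norm. Projecting an estimator onto the parameter set at most doubles its error, so both bounds follow.

*Part (c).* The term $\operatorname{tr}G/n$ comes from (b). For the other term, form $d$ left and $d$ right blocks of responses, each of size $k=\lfloor p/(2d)\rfloor\ge1000$. Join each left block to each right block by a perfect matching. The graph has maximum degree $d$ and $N=kd^2\asymp pd$ edges.

There are at least $(k/e)^N$ such graphs. At most $2^Nk^{N/2}$ of them share $N/2$ or more edges with a given one. So we can choose at least $k^{N/4}$ graphs, any two of which share fewer than $N/2$ edges.

Take $m=0$, and let $H$ be $h$ times the adjacency matrix, where $h^2=c\log k/(n\tau^2)$. By Lemma 1(c), each divergence from the center is at most $Cn\tau^2h^2N$. This is a small multiple of the logarithm of the number of graphs. The squared distances are at least $h^2N$, so Fano's inequality gives the bound.

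For one added edge of size $h$, there are at least $p$ possible positions, and each has divergence at most $Cn\tau^2h^2$. Fano's inequality applies again.

*Comparability.* All the alternatives satisfy $\|\Omega'-\Omega\|\le Cd\lambda$ and $\|\Gamma'-\Gamma\|\le C\tau d\lambda$, and the entries of $\Theta$ change by $O(\tau/\sqrt n)$. In (a) and (b), the entries of $\Omega$ change by $O(\lambda)$ and no edge is added.

For large $C_0$, the alternatives in (a), (b) and (c) therefore inherit the hypotheses of Theorem 1, Corollary 1 and Theorem 2, respectively, with $\kappa,\tau,d$ changed by bounded factors. By (A.8), $G$ changes by a bounded factor. So does $v$ in part (a), where $\|\Gamma'-\Gamma\|\le C/\sqrt n$. ∎

### A.6 Proof of Proposition 2

The construction hides a change of variance behind undetectable coefficients, in the spirit of Ren et al. (2015). The cycle computation also occurs in testing for correlated databases (Elimelech and Huleihel, 2023).

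Let $\Sigma_{xx}=I$, $\gamma=\tau/2$ and $h^2=c/n$. Let $\Omega_0$ be $I$ plus $\tau^{-1/2}$ times the adjacency matrix of a path. For a permutation matrix $U$ of order $p/2$, put $\Pi=\begin{pmatrix}0&U\\U^\top&0\end{pmatrix}$. Compare the null model $(\Omega_0,\gamma I)$ with the uniform mixture over $U$ of
$$
(1-h^2)^{-1}\big(\Omega_0+h\Pi/\gamma,\ \gamma I\big).
$$
Fix $n$ and $p$, and let $\tau\to\infty$. These models eventually satisfy the hypotheses of Theorem 2. The weights $\tau^2\Omega_{ij}^2$ along the path diverge, so $\operatorname{tr}G\to1$. The squared Frobenius distance from $\Omega_0$ to each alternative precision matrix tends to a limit of at least $ph^4$.

Transform each observation to $(X,\ \Omega_0Y+\gamma X)$. Under an alternative, the second component equals
$$h\Pi(\Omega_0+h\Pi/\gamma)^{-1}X+\Omega_0\varepsilon .$$
So the law of the pair converges in total variation to that of two standard Gaussian vectors with cross-covariance $h\Pi$. Under the null, the limiting cross-covariance is zero.

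For these limits, let $\Pi'$ be an independent copy of $\Pi$. Gaussian integration gives
$$
1+\chi^2=\mathbb E\det(I-h^2\Pi\Pi')^{-2n}=\mathbb E\prod_{k\ge1}(1-h^{2k})^{-4nc_k},
$$
where $c_k$ is the number of $k$-cycles of a uniform permutation. The joint factorial moments of the $c_k$ are at most those of independent Poisson variables with means $1/k$. Hence
$$
1+\chi^2\le\exp\Big(\sum_{k\ge1}\frac{(1-h^{2k})^{-4n}-1}{k}\Big)\le e^{Cnh^2}.
$$
For small $c$ and large $\tau$, the null and the mixture are therefore within total variation $1/2$. Le Cam's bound gives a risk of at least a constant times $ph^4\asymp p/n^2$. ∎
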